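# How Many Clients Can Be Audited? A Sharp Privacy Threshold for Client-Level Attribution with Low-Rank Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAttr audits a federated client for watermarked data by releasing that client's update, masked by a random combination of the other updates. One such estimate is known to leak little when the whitened updates have independent coordinates. However, the protocol is also run with FLoRA, whose updates are low-rank matrices. We ask how many clients can be audited in one round before these masks fail, and we find a sharp threshold. For $K$ updates of size $d_1\times d_2$ and ranks $r_j$, it is
$$\tau=\sum_{j=1}^K\frac{r_j(d_1+d_2-r_j)}{d_1d_2}.$$
With a fixed query count and proportional subsets, $\tau+O(\log K)$ estimates and the global update generically determine every update, including those of unaudited clients. With $\tau-O(\log K)$ estimates, no update is determined. For Gaussian factors, the average leakage up to $0.99\tau$ is $\tilde O(d_1d_2/K)$ per estimate. For queries in general position the window is $\tau\pm3$, for all ranks and dimensions. We also give a noise-stable convex decoder that works within a polylogarithmic factor of the threshold, and explicit subset queries that linear algebra decodes close to it.

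## 1 Introduction

Secure aggregation (SA) reveals sums of client updates and hides the summands. Zhang, Guo and Huang [20] showed that subset sums suffice to attribute watermarked training data to individual clients. Their protocol, FedAttr, sends a corpus owner one masked estimate for each audited client. They bound the leakage of one estimate by $O(d^*/N)$, where $d^*$ is the effective dimension and $N$ is the subset size.

Auditing all $K$ clients gives the corpus owner $K$ linear equations in $K$ unknown updates, so an obvious precaution is to audit only a few. For unstructured updates, linear algebra says when an update is revealed. But one of the two aggregation rules evaluated in [20] is FLoRA [18], where each update is a low-rank matrix. The masks then obey polynomial constraints that an observer can use. This raises our question: *how many estimates can low-rank updates withstand?*

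Counting parameters shows that $\tau$ equations are needed to recover everything. It does not show that they suffice, since FedAttr's coefficients are discrete and each query applies the same coefficients to every matrix entry. Nor does it show that any particular client is protected below $\tau$. We prove both statements.

**(1) A sharp threshold.** Just above $\tau$, all updates are determined (Theorem 2). Just below it, none is (Theorem 5). For rank 64 and $3072\times3072$ matrices, $\tau$ is 4.1% of the number of clients.

**(2) Privacy up to the threshold.** Up to any fixed fraction of $\tau$, the average joint leakage is at most the single-release rate of [20] times the number of releases, up to a logarithmic factor (Theorem 5).

**(3) Efficient recovery.** A convex program stably recovers arbitrary fixed updates from FedAttr's own estimates. The number it needs is governed by the overlap of the updates' subspaces (Theorem 3). A server that chooses its subsets needs only linear algebra (Theorem 4).

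**(4) The default configuration.** Under FLoRA with the default parameters of [20], one estimate and the global update reveal a generic target update exactly, with probability about 99% (Theorem 1).

## 2 Related Work

**Secure aggregation and privacy.** Elkordy et al. [8] bound the leakage of an aggregate, and [20] extends the bound to one estimate. Lam et al. [11] and So et al. [16] recover updates from overlapping sums by solving a linear system. FedGT [19] measures privacy by the sparsest vector in the span of the queries. Our recovery results apply even when no linear combination isolates a client. A recent preprint [21] studies what a two-stage LoRA aggregation protocol reveals, and notes that mismatched cohorts release extra information.

**Block term decompositions.** Recovering low-rank matrices from $m$ scalar combinations is a block term decomposition with one known factor. Theorem 1 applies the classical eigenvalue method for this problem [6]. The closest uniqueness results we know are those of Domanov and De Lathauwer [7], who treat the harder problem with unknown coefficients. Every generic condition in their summary table that allows $m<K$ requires $\max(d_1,d_2)>\sum_jr_j-\min_jr_j$. Theorem 2 has no such restriction. For rank-one terms with generic coefficients, uniqueness near the parameter count is known [3]. The general nondefectivity bound of [2] loses as many terms as one term has parameters, which is hundreds of thousands here.

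**Convex demixing.** Convex programs can separate structured components that have been independently rotated [13]. They can also recover vectors in known subspaces from random scalar combinations [1]. In Theorem 3 the combinations are scalar, and the subspaces are fixed and unknown.

**Borrowed techniques.** Specializing tangent spaces to coordinate subspaces follows [4], and deducing uniqueness from tangent spaces follows [5]. Our choice of subspaces adapts two scheduling rules [9, 14]. We also use Odlyzko's subspace bound [15], Mahler's leading-coefficient argument [12], and Gross's golfing scheme [10].

## 3 Problem Setup

### 3.1 Problem Formulation

**Low-rank updates.** Fix one round and one weight matrix. Client $j$ submits $\Delta_j=B_jC_j$, where $B_j\in\mathbb R^{d_1\times r_j}$ and $C_j\in\mathbb R^{r_j\times d_2}$. The ranks are public and satisfy $1\le r_j\le d:=\min(d_1,d_2)$. Put
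$$D=d_1d_2,\qquad R=\sum_jr_j,\qquad \delta_j=1-\Big(1-\frac{r_j}{d_1}\Big)\Big(1-\frac{r_j}{d_2}\Big),\qquad \tau_G=\sum_{j\in G}\delta_j .$$
Update $j$ has $\delta_jD$ degrees of freedom, and $\tau=\tau_{[K]}$.

**Queries.** A query matrix $A\in\mathbb R^{m\times K}$ releases $Y=A\Delta:=(\sum_jA_{lj}\Delta_j)_{l\le m}$. We write $A_S$ for the columns indexed by $S$. The matrix is in *general position* if $m\le K$ and every $m$ columns are independent.

**Definition 1.** $A$ *exposes the updates* if, for Lebesgue-almost all factors, $\Delta$ is the only tuple $X$ with $AX=A\Delta$ and $\operatorname{rank}X_j\le r_j$ for all $j$.

### 3.2 FedAttr Estimates

Let $1\le N\le K-2$, $\rho=N/(K-1)$ and $\eta=\rho(1-\rho)$. To audit client $i$, the server draws $2M$ independent uniform $N$-subsets $E_k,E_k'$ of $[K]\setminus\{i\}$ and sets
$$\alpha=\frac1M\sum_{k=1}^M(\mathbf 1_{E_k}-\mathbf 1_{E'_k}).$$
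It redraws until $\|\alpha\|^2\ge(K-1)\eta/M$. This is equivalent to FedAttr's acceptance test [20, Appendix E]. Let $p_a$ be the acceptance probability. The released estimate is
$$\widehat\Delta_i=\Delta_i+\sum_{j\ne i}\alpha_j\Delta_j .$$

### 3.3 Threat Model

A fixed set of $q$ distinct clients is audited, with independent queries. The corpus owner follows the protocol and sees the $q$ estimates. As in the leakage metric of [20], it knows the queries. It also scores successive global models, so it knows the global update. We take equal aggregation weights. Its *audit matrix* therefore has $m=q+1$ rows: the all-ones row, and a row $e_i+\alpha$ for each audited client.

For a failure probability $\epsilon\in(0,1)$, define the window
$$w=c_0M\eta^{-2}\log(KM/\epsilon),$$
where $c_0$ is a large absolute constant. If $M$ and $\epsilon$ are fixed and $\rho$ is bounded away from 0 and 1, then $w=O(\log K)$. Throughout, $c$ denotes an absolute constant that may change between occurrences.

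## 4 Recovering the Updates

### 4.1 Recovery from One Estimate

We begin with small cohorts. When the clients occupy independent subspaces, the masking coefficients become eigenvalues of an observable matrix.

**Theorem 1 (One estimate).** *Suppose that $[B_1,\dots,B_K]$ and $[C_1^\top,\dots,C_K^\top]$ have full column rank, as holds almost everywhere when $R\le d$. Let $\Sigma=\sum_j\Delta_j$, with pseudoinverse $\Sigma^+$, and let $p(z)=\prod_{k=-M}^{M-1}\frac{Mz-k}{M-k}$. With probability at least $1-(K-1)\eta^M/p_a$,*
$$\Delta_i=p\big(\widehat\Delta_i\Sigma^{+}\big)\,\Sigma .$$

The formula does not use the identities of the sampled subsets.

### 4.2 Recovery at the Threshold

For large cohorts the subspaces are dependent, and the eigenvalue method no longer applies. We instead construct a configuration in which each matrix entry involves almost exactly $\tau$ clients to first order. The linearized problem then splits into $D$ small linear systems.

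**Theorem 2 (Exposure above the threshold).**

1. *Every matrix in general position with $m\ge\tau+3$ exposes the updates.*
2. *If $q\ge\tau+w$, the audit matrix exposes the updates with probability at least $1-\epsilon$.*

Some logarithmic term is necessary in part 2. If $(2M+1)^q<K$, two clients have identical columns, and with equal ranks their updates can be swapped.

### 4.3 Efficient Recovery

Theorem 2 concerns generic updates and exact arithmetic. The next result needs neither. Let $P_j$ and $Q_j$ be the orthogonal projections onto the column and row spaces of $\Delta_j$. Define the *overlap*
$$\kappa=\max\Big\{\Big\|\sum_jP_j\Big\|,\ \Big\|\sum_jQ_j\Big\|\Big\}.$$

**Theorem 3 (Stable recovery).** *Fix any updates, not all zero, and let $L=\log(KM(d_1+d_2))$. If $q\ge c(M/\eta)^2\kappa L^3$, then with probability at least $0.99$ the audit matrix has the following property. Whenever $\|Y-A\Delta\|_F\le\nu$, every solution $\widehat X$ of*
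$$\min\sum_j\|X_j\|_*\quad\text{subject to}\quad\|AX-Y\|_F\le\nu$$
*satisfies $\|\widehat X-\Delta\|_F\le cK\sqrt{\kappa d}\,\nu$. For independent standard Gaussian factors, $\mathbb E\kappa\le6+4\tau$.*

A server that chooses its subsets can avoid the logarithms.

**Theorem 4 (Chosen subsets).** *Let $b\ge3$, $m>b$, $K=bm-b(b+1)/2$ and $r_j\le d/(2b)$ for all $j$. There are $m$ subsets, each with between $b$ and $2b$ clients, such that:*

1. *no linear combination of the queries isolates a client;*
2. *for almost all factors, all updates can be computed from the $m$ sums with polynomially many arithmetic operations.*

If all ranks equal $r$ and $d_1=d_2=2br$, this uses
$$m=\frac{4b}{4b-1}\,\tau+\frac{b+1}2$$
queries. By a dimension count, no matrix with fewer than $\tau$ rows exposes the updates. The proofs of Theorems 1–4 are in Appendix B.

## 5 Privacy Analysis

**Leakage metric.** For a realized query matrix $A$, let $I_i=I(\Delta_i;A\Delta)$. This is the metric of [8, 20], applied jointly to all releases of the round.

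**Assumption 1.** All entries of all factors are independent standard Gaussians.

When $r_j<d$, such an update lies on a null set that spans $\mathbb R^D$. It therefore violates the regularity assumption of [20], and our recovery results do not contradict their theorem.

**Theorem 5 (Leakage below the threshold).** *Suppose Assumption 1 holds.*

1. *If $A$ is in general position and $m\le\tau-3$, then every $I_i$ is finite. If $A$ also has integer entries in $[-M,M]$, then*
$$\frac1K\sum_iI_i\le\frac{3\tau}{\tau-m-2}\cdot\frac{mD}{K}\log(4M\sqrt R).$$
2. *If $q\le\tau-w$, then with probability at least $1-\epsilon$ the audit matrix satisfies*
$$\frac1K\sum_iI_i\le\frac{6\tau}{\tau-q}\cdot\frac{(q+1)D}{K}\log(4M\sqrt R).$$

The factor $D/K$ corresponds to the single-release rate of [20], since here $d^*=D$. The first factor stays bounded until $q$ approaches $\tau$. Above the window, Theorem 2 gives $I_i=\infty$ for every client. The proof is in Appendix C.

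**Remark 1.** If $I_i$ is finite, the law of $(\Delta_i,Y)$ is absolutely continuous with respect to the product of its marginals. Since $\Delta_i$ has no atoms, any decoder outputs $\Delta_i$ only on a null set of factors. Thus the transition from "no update is determined" to "all are determined" holds for every joint density of the factors, including dependent ones.

## 6 Worked Configurations

We evaluate the formulas at rank 64 for the attention matrices of Llama-3.2-3B, the model used in [20]. These are calculations, and we ran no experiments.

| Matrix size | $\tau$ at $K=10$ | $\tau$ at $K=100$ | $\tau$ at $K=1000$ |
|---|---|---|---|
| $3072\times3072$ | 0.41 | 4.12 | 41.2 |
| $1024\times3072$ | 0.82 | 8.20 | 82.0 |

**Default parameters.** For $K=10$ and $N=M=5$ we have $R=640\le1024$, so Theorem 1 applies to both shapes. Its failure probability is at most $9(20/81)^5/p_a<0.0083/p_a$. This is below 1% at the acceptance rate $p_a\approx0.87$ reported in [20].

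**Large cohorts.** For the square matrices, Theorem 4 applies with $b=24$ and uses $\frac{96}{95}\tau+12.5$ subset sums.

## 7 Conclusion

With low-rank updates, the number of estimates that FedAttr can release in a round is the total number of degrees of freedom divided by the size of one matrix. Well below this number, the average leakage grows at most linearly in the number of releases. Just above it, every update is exposed.

## A Balanced Patterns and Audit Matrices

### A.1 A Balanced Pattern

**Lemma 6.** *For every nonempty $G\subseteq[K]$ there are sets $U_j\subseteq[d_1]$ and $V_j\subseteq[d_2]$ of size $r_j$, for $j\in G$, such that the sets*
$$S_{xy}=\{j\in G:\ x\in U_j\text{ or }y\in V_j\}$$
*satisfy $\big||S_{xy}|-\tau_G\big|<3$ for all $(x,y)$. At most $(K+1)^4$ of the sets $S_{xy}$ are distinct.*

*Proof.* Relabel $G=[g]$ so that $r_1\le\dots\le r_g$. Give client $j$ the weight $\omega_j=1-r_j/d_2\in[0,1)$, and put $\mu=g-\tau_G$.

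*Rows.* Start with the $d_1$ possibly empty prefixes $\{j:d_1-r_j\ge x\}$, for $x\in[d_1]$. They cover $j$ exactly $d_1-r_j$ times and have total weight $d_1\mu$. We output sets $F_1,\dots,F_{d_1}$ one at a time. The invariant is that the $n$ remaining prefixes have total weight $n\mu+e$ with $0\le e<1$.

If no remaining prefix weighs more than $\mu+e$, output and remove the heaviest. Its weight lies in $[\mu,\mu+e]$.

Otherwise some prefix $[a]$ weighs more than $\mu+e$, while the lightest prefix $[b]$ weighs at most $\mu+e$. As $k$ decreases from $a$ to $b$, the set $[b]\cup(k,a]$ grows from $[b]$ to $[a]$ in steps of weight less than 1. Choose $k$ so that its weight lies in $(\mu+e-1,\mu+e]$. Output this set, and replace the two prefixes by $[k]$.

Both cases preserve the invariant. They also preserve the number of times each client is covered by the output and remaining sets together. So each $F_x$ is a union of at most two disjoint intervals, $|\omega(F_x)-\mu|<1$, and $U_j:=\{x:j\notin F_x\}$ has size $r_j$.

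*Columns.* Cut the periodic sequence $1,\dots,d_2,1,\dots,d_2,\dots$ into consecutive blocks of lengths $d_2-r_1,\dots,d_2-r_g$. Let $V_j$ be the complement of block $j$ in $[d_2]$. An interval $J$ of clients occupies $d_2\,\omega(J)$ consecutive terms. These contain any given $y$ either $\lfloor\omega(J)\rfloor$ or $\lceil\omega(J)\rceil$ times.

Hence $g-|S_{xy}|=\#\{j\in F_x:y\notin V_j\}$ differs from $\omega(F_x)$ by less than 2, and from $\mu$ by less than 3.

Finally, $F_x$ is specified by three integers in $[0,g]$. The set $\{j:y\in V_j\}$ changes only at the at most $g+1$ cut points on the cycle. This gives the count. ∎

The tangent space to the variety of matrices of rank at most $r_j$, at a point $B_jC_j$ of rank exactly $r_j$, is $T_j=\{\dot BC_j+B_j\dot C\}$. It contains $B_jC_j$. Define the *pattern point* by taking the columns of $B_j$ to be $(e_x)_{x\in U_j}$ and the rows of $C_j$ to be $(e_y^\top)_{y\in V_j}$. There, $T_j$ consists of all matrices supported on $\{(x,y):j\in S_{xy}\}$. Therefore
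$$\text{at the pattern point, $A$ acts on }\bigoplus_{j\in G}T_j\text{ as }\bigoplus_{x,y}A_{S_{xy}}.\tag{1}$$

### A.2 Rows of the Audit Matrix

**Lemma 7.** *Let $v=e_i+\alpha$ be an accepted row.*

*(a) Consider the experiment with no rejection, in which one chosen subset is replaced by a set containing each $j\ne i$ independently with probability $\rho$. Any event has accepted probability at most $4MK$ times its probability in this experiment.*

*(b) We have $\mathbb E\alpha=0$. The matrix $\mathbb E\alpha\alpha^\top$ is $\sigma^2$ times the projection onto $\{e_i,\mathbf 1\}^\perp$, where $\eta/M\le\sigma^2\le2$.*

*(c) If $x\ne0$ has at least two zero coordinates, then $\Pr(\langle v,x\rangle\ne0)\ge\eta/(4M)$.*

*Proof.* (a) Let $t=(K-1)\eta/M$ be the acceptance threshold. Before rejection, $\mathbb E\alpha_j^2=2\eta/M$ for $j\ne i$, so $\mathbb E\|\alpha\|^2=2t$. Also
$$\|\alpha\|^2\le\|\alpha\|_1\le2\min(N,K-1-N)\le4Mt.$$
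Thus $2t\le t+4Mt\,p_a$, and $p_a\ge1/(4M)$. A uniform $N$-subset is a Bernoulli set conditioned on having size $N$. This size is the mode among $K$ possible sizes, so it has probability at least $1/K$.

(b) The accepted law is invariant under permutations fixing $i$, and $\sum_j\alpha_j=0$. This gives the stated form with $\sigma^2=\mathbb E\|\alpha\|^2/(K-2)$. Now use $t\le\|\alpha\|^2\le K-1$.

(c) If $x$ is constant off $i$, it vanishes there, and $\langle v,x\rangle=x_i\ne0$. Otherwise choose $j,k\ne i$ with $x_j\ne x_k$. By (b),
$$4\Pr(\alpha_j\ne\alpha_k)\ge\mathbb E(\alpha_j-\alpha_k)^2=2\sigma^2.$$
Swapping $\alpha_j$ and $\alpha_k$ preserves the law, and it changes $\langle v,x\rangle$ whenever they differ. So the inner product is nonzero with probability at least $\sigma^2/4$. ∎

Put $\ell=1+\lceil\eta^{-1}\log(8M(K+1)^7/\epsilon)\rceil$. Choose $c_0$ so that $w\ge4+32M\ell/\eta$.

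**Lemma 8.** *Fix $S\subseteq[K]$ and let $\epsilon_0=\epsilon/(K+1)^5$. Each of the following holds for the audit matrix with probability at least $1-\epsilon_0$.*

*(a) If $|S|\ge q+1+\ell$, then $A_S$ has full row rank.*

*(b) If $q\ge|S|+32M\ell/\eta$, then $A_S$ has full column rank.*

*Proof.* Reveal the rows in order, starting with the all-ones row. Let $H\subseteq\mathbb R^S$ be the span of the restricted rows so far. If $H$ has codimension $k$, then on $H$ some $k$ coordinates are functions of the others.

In the experiment of Lemma 7(a), condition on all subsets except the Bernoulli one. The coordinates $v_j$, $j\ne i$, of the next row are then independent, and each takes any given value with probability at most $1-\eta$. Hence the accepted row satisfies
$$\Pr(v|_S\in H)\le4MK(1-\eta)^{k-1}.$$
For $k\ge\ell$ this is at most $\epsilon_0/(2K)$. So, except with probability $\epsilon_0/2$, every row increases the rank while the codimension is at least $\ell$. This proves (a).

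For (b), on the same event the codimension is below $\ell$ after $|S|$ estimates. Since $q\le K$, we have $|S|\le K-2$. Apply Lemma 7(c) to a nonzero vector supported on $S$ and orthogonal to $H$. Until the rank is full, each further row increases it with conditional probability at least $\eta/(4M)$. The corresponding binomial variable has mean at least $8\ell$. By Chernoff's bound it is below $\ell$ with probability at most $e^{-\ell}\le\epsilon_0/2$. ∎

## B Proofs for Recovery

### B.1 Proof of Theorem 1 (One estimate)

Stack the factors so that $\Sigma=BC$ and $\widehat\Delta_i=B\Lambda C$. Here $\Lambda$ is diagonal, with value 1 on block $i$ and $\alpha_j$ on block $j\ne i$. The rank assumption gives $\Sigma^+=C^+B^+$, so $\widehat\Delta_i\Sigma^+B=B\Lambda$. Since $M\alpha_j\in\{-M,\dots,M\}$,
$$p(\widehat\Delta_i\Sigma^+)\Sigma=Bp(\Lambda)C=\Delta_i+\sum_{j:\alpha_j=1}\Delta_j .$$
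Before rejection, $\Pr(\alpha_j=1)=\rho^M(1-\rho)^M=\eta^M$. Take a union bound and divide by $p_a$. ∎

### B.2 Proof of Theorem 2 (Exposure above the threshold)

Apply Lemma 6 with $G=[K]$. We first show that
$$A_{S_{xy}\cup\{i\}}\text{ has independent columns for all }x,y,i.\tag{2}$$
Each of these sets has fewer than $\tau+4$ elements. In part 1 it therefore has at most $m$, and (2) follows from general position. In part 2, apply Lemma 8(b) and a union bound over at most $(K+1)^5$ sets.

It remains to deduce exposure from (2). Let $\mathcal X$ be the irreducible complex variety of tuples with $\operatorname{rank}X_j\le r_j$. For $X$ with exact ranks, write $T(X)=\bigoplus_jT_j(X)$. Let $T^{(i)}(X)$ be the same sum with its $i$-th summand enlarged to all matrices. Call $X$ *regular* if it has exact ranks and $A$ is injective on every $T^{(i)}(X)$.

Regularity is a Zariski-open condition. The pattern point is regular, by (2) and the entrywise splitting in (1). Hence $\mathcal Y=\overline{A\mathcal X}$ is irreducible and has the same dimension as $\mathcal X$. Let $\mathcal Z$ be the union of the singular locus of $\mathcal Y$ and the closure of the image of the non-regular points. Then $\dim\mathcal Z<\dim\mathcal Y$.

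Suppose $X,X'\in\mathcal X$ and $AX=AX'\notin\mathcal Z$. Both points are regular. The spaces $AT(X)$ and $AT(X')$ lie in the tangent space of $\mathcal Y$ at the same smooth point, and both have dimension $\dim\mathcal Y$. So they are equal.

Fix $i$, and let $Z$ be the tuple with $X_i'$ in position $i$ and zeros elsewhere. Since $Z\in T(X')$, some $Z'\in T(X)$ satisfies $AZ'=AZ$. Now $Z-Z'\in T^{(i)}(X)$, so $Z=Z'$ and $X'_i\in T_i(X)$. This holds for every $i$. Therefore $X'-X\in T(X)$, and injectivity gives $X'=X$.

The factors for which $A\Delta\in\mathcal Z$ lie in the zero set of a nonzero polynomial. The real points of that set have measure zero. ∎

### B.3 Proof of Theorem 3 (Stable recovery)

**Notation and tools.** For a tuple $W$, put $\|W\|_\infty=\max_j\|W_j\|$ and
$$\|W\|_\circ=\max\Big\{\Big\|\sum_jW_jW_j^\top\Big\|,\Big\|\sum_jW_j^\top W_j\Big\|\Big\}^{1/2}.$$
Each is the operator norm of a block matrix that depends linearly on $W$ and has at most $(K+1)(d_1+d_2)$ rows and columns in total. We have $\|W\|_\infty\le\|W\|_\circ$ and $\|W\|_F\le\sqrt d\,\|W\|_\circ$. Also $\|\Gamma W\|_\circ\le\|\Gamma\|\|W\|_\circ$ for $\Gamma\in\mathbb R^{K\times K}$.

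We use three standard consequences of [17].

- *Hoeffding.* For independent centered $\xi_j\in[-1,1]$, $\Pr(\|\sum_j\xi_jW_j\|>s\|W\|_\circ)\le(d_1+d_2)e^{-s^2/8}$.
- *Khintchine, after symmetrization.* For independent random $n_1\times n_2$ matrices $F_l$, $\mathbb E\|\sum_l(F_l-\mathbb EF_l)\|\le c\big(\log(n_1+n_2)\sum_l\mathbb E\|F_l\|^2\big)^{1/2}$.
- *Chernoff.* Take independent positive semidefinite $n\times n$ matrices of norm at most $a$, whose sum has mean $\succeq0.9I$. The sum is $\succeq I/2$ except with probability at most $ne^{-1/(12a)}$.

Let $\Pi$ be the orthogonal projection on tuples with components $\Pi_jZ=P_jZ(I-Q_j)+ZQ_j$. Its complement has components $\Pi_j^\perp Z=(I-P_j)Z(I-Q_j)$. For a matrix $Z$, numbers $|v_j|\le1$ and a tuple $W$,
$$\|(v_j\Pi_jZ)_j\|_\circ\le2\sqrt\kappa\,\|Z\|,\qquad\|\Pi W\|_\circ\le2\sqrt\kappa\,\|W\|_\circ.\tag{3}$$
To see the first bound, treat the two terms of $\Pi_j$ separately, using
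$$\sum_jP_jZ(I-Q_j)Z^\top P_j\preceq\|Z\|^2\sum_jP_j,\qquad\sum_jZQ_jZ^\top\preceq\kappa ZZ^\top,$$
and then transpose. The second follows in the same way, using $\sum_jW_jQ_jW_j^\top\preceq\sum_jW_jW_j^\top$.

**Stage 1: one batch.** For a batch of $b$ estimate rows $v$, define
$$\Gamma=\frac{\mathbf 1\mathbf 1^\top}K+\frac1{b\sigma^2}\sum_vvv^\top .$$
Let $u_i$ be the unit vector along $e_i-\mathbf 1/K$. Lemma 7(b) gives
$$\mathbb Evv^\top=e_ie_i^\top+\sigma^2(I-\mathbf 1\mathbf 1^\top/K-u_iu_i^\top).$$
The targets are distinct and $\sum_iu_iu_i^\top\preceq2I$. Hence $\|\mathbb E\Gamma-I\|\le4/(b\sigma^2)$.

Fix $W$ and let $Z_v=\sum_jv_jW_j$. Center the $2M$ subset indicators at $\rho$, and apply Hoeffding and Lemma 7(a) to each. This gives
$$\Pr\big(\|Z_v\|>(1+2s)\|W\|_\circ\big)\le8M^2K(d_1+d_2)e^{-s^2/8}.$$
Integrating, $\mathbb E\|Z_v\|^2\le cL\|W\|_\circ^2$. Since $(vv^\top W)_j=v_jZ_v$, Khintchine, (3) and the bound on $\mathbb E\Gamma-I$ give
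$$\mathbb E\|\Pi(\Gamma-I)W\|_\circ\le\theta\|W\|_\circ,\qquad\mathbb E\|(\Gamma-I)W\|_\infty\le\frac{\theta}{\sqrt\kappa}\|W\|_\circ,\tag{4}$$
where $\theta=cL\sigma^{-2}\sqrt{\kappa/b}$. Take $b$ to be a large constant multiple of $(M/\eta)^2\kappa L^2$. Then $\theta\le10^{-3}$, $\|\mathbb E\Gamma-I\|\le0.1$ and $\Gamma\preceq A^\top A$.

As an operator for the Frobenius norm, $\|\Pi vv^\top\Pi\|=\|\sum_jv_j^2\Pi_j\|\le2\kappa$. Split the all-ones term equally among the $b$ rows. Chernoff, with $a=4\kappa/(b\sigma^2)$, shows that with probability at least $0.998$,
$$\Pi\Gamma\Pi\succeq\Pi/2.\tag{5}$$

**Stage 2: a dual certificate.** Take $n=\lceil cL\rceil$ disjoint batches, with matrices $\Gamma_1,\dots,\Gamma_n$. Let $W^0_j$ be $\Delta_j$ with its nonzero singular values replaced by 1. Then $\Pi W^0=W^0$ and $\|W^0\|_\circ=\sqrt\kappa$. Define
$$W^t=\Pi(I-\Gamma_t)W^{t-1},\qquad\Phi=\sum_{t=1}^n\Gamma_tW^{t-1},\qquad\beta=\sum_{t=1}^n\langle W^{t-1},\Gamma_tW^{t-1}\rangle^{1/2}.$$
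Then $\Pi\Phi=W^0-W^n$ and $\Pi^\perp\Phi=\sum_t\Pi^\perp(\Gamma_t-I)W^{t-1}$. Each $\Gamma_t$ is independent of $W^{t-1}$. So (4) and $\mathbb E\Gamma_t\preceq1.1I$ give
$$\mathbb E\|\Pi^\perp\Phi\|_\infty\le\frac\theta{1-\theta},\qquad\mathbb E\|W^n\|_F\le\theta^n\sqrt{\kappa d},\qquad\mathbb E\beta\le2\sqrt{\kappa d}.$$
Apply Markov's inequality, noting that $\kappa\le K$. With probability at least $0.99$, (5) holds for $\Gamma_1$ and
$$\|\Pi^\perp\Phi\|_\infty\le\tfrac12,\qquad\|W^n\|_F\le\tfrac1{12K},\qquad\beta\le1000\sqrt{\kappa d}.$$

**Stage 3: the error.** Put $Z=\widehat X-\Delta$ and $z=\sum_j\|\Pi_j^\perp Z_j\|_*$. Then $\|AZ\|_F\le2\nu$ and $\|\Pi^\perp Z\|_F\le z$. By (5) and $\|A\|\le2K$,
$$\|\Pi Z\|_F\le\sqrt2\,\|A\Pi Z\|_F\le3\nu+3Kz.$$
Cauchy–Schwarz and $\Gamma_t\preceq A^\top A$ give $|\langle\Phi,Z\rangle|\le2\beta\nu$. Optimality and the subgradient inequality for the nuclear norm give $z\le-\langle W^0,Z\rangle$. Substituting $W^0=\Phi-\Pi^\perp\Phi+W^n$ yields
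$$z\le2\beta\nu+\frac z2+\frac{3\nu+3Kz}{12K}.$$
Thus $z\le(8\beta+1)\nu$, and the error bound follows.

**Gaussian factors.** Rotation invariance gives $\mathbb E[B_jB_j^\top\mid P_j]=d_1P_j$. By Jensen's inequality and the standard bound on the norm of a Gaussian matrix,
$$\mathbb E\Big\|\sum_jP_j\Big\|\le\frac{\mathbb E\|[B_1,\dots,B_K]\|^2}{d_1}\le\frac{(\sqrt{d_1}+\sqrt R)^2+1}{d_1}\le3+2\tau.$$
The last step uses $\delta_j\ge r_j/d_1$. Add the same bound for the $Q_j$. ∎

### B.4 Proof of Theorem 4 (Chosen subsets)

Identify the clients with the $K$ edges $(u,v)$ on the vertex set $[m]$ that satisfy $0<v-u\le b$. For each vertex, query the sum over its incident edges. All degrees lie between $b$ and $2b$.

Every edge lies in a clique on $b+1\ge4$ vertices, and hence in a 4-cycle. Alternating signs on that cycle give a kernel vector of $A$ that is nonzero on the edge. This proves part 1.

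For almost all factors, any $2b$ updates have independent column spaces and independent row spaces. Decode the edges in lexicographic order, subtracting each decoded update from its two sums.

When $e=(u,u+k)$ is reached, at most $b-k+1$ edges remain at $u$, and at most $k+b$ remain at $u+k$. Only $e$ is common to both, so at most $2b$ updates are involved. The column spaces of the two residual sums therefore intersect exactly in the column space of $\Delta_e$. The same holds for the row spaces.

Compute bases $F=B_eG$ and $F'=HC_e$ of these intersections, where $G$ and $H$ are invertible. Let $Y_u$ be the residual sum at $u$. As in Appendix B.1, its pseudoinverse factors, and $C_eY_u^+B_e=I$. Hence $F'Y_u^+F=HG$, and
$$\Delta_e=F(F'Y_u^+F)^{-1}F'.\qquad∎$$

## C Proofs for Privacy Analysis

The proof has three stages. We bound the mean logarithm of a Gaussian polynomial, apply that bound to a Jacobian to control the entropy of the mask, and then sum over blocks of clients.

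### C.1 Stage 1: Gaussian Polynomials

**Lemma 9.** *Let $P\ne0$ be a polynomial of degree at most $n$ in independent standard Gaussians, with lexicographically leading coefficient $a$. Then $\mathbb E\log|P|\ge\log|a|-n\log2$.*

*Proof.* For a standard Gaussian $g$ and $z\in\mathbb C$, the variable $|g-z|$ stochastically dominates $|g|$. Hence
$$\mathbb E\log|g-z|\ge\mathbb E\log|g|=-0.635\ldots>-\log2.$$
Condition on all variables but the first. Factor $P=P_1\prod_{k=1}^e(g_1-z_k)$, where $P_1$ is the leading coefficient in $g_1$ and is almost surely nonzero. Then $\mathbb E\log|P|\ge\mathbb E\log|P_1|-e\log2$. Since $\deg P_1\le n-e$, induction on the number of variables finishes the proof. ∎

### C.2 Stage 2: Entropy of the Mask

**Lemma 10.** *Suppose Assumption 1 holds. Let $J\subsetneq[K]$, and apply Lemma 6 to $G=[K]\setminus J$. If every $A_{S_{xy}}$ has rank $m$, then $\sum_{i\in J}I_i<\infty$. If $A$ also has integer entries in $[-M,M]$, then*
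$$\sum_{i\in J}I_i\le mD\log(4M\sqrt R).$$

*Proof.* Put $n=mD$. The contribution $Y_G\in\mathbb R^n$ of the clients in $G$ is a quadratic polynomial map $f$ of their factors. By (1), its differential is surjective at the pattern point. So the factor entries can be split as $(\xi,\zeta)$, with $\xi\in\mathbb R^n$, such that $P=\det(\partial f/\partial\xi)$ is a nonzero polynomial of degree at most $n$. In particular, $f$ is a submersion almost everywhere, and $Y_G$ has a density $p$.

By Bézout's theorem, for each $\zeta$ and $y$ the system $f(\xi,\zeta)=y$ has at most $2^n$ solutions with $P\ne0$. The area formula gives
$$\int p(f(\xi,\zeta))\,|P(\xi,\zeta)|\,d\xi\le2^n.$$
Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. Averaging over $\zeta$ gives $\mathbb E[p(Y_G)|P|/\varphi(\xi)]\le2^n$. Jensen's inequality and Lemma 9 now yield
$$h(Y_G)\ge\frac n2\log(2\pi e)+\log|a|-n\log4,$$
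where $a$ is the leading coefficient of $P$.

Since the clients are independent,
$$\sum_{i\in J}I_i\le I\big((\Delta_i)_{i\in J};Y\big)=h(Y)-h(Y_G).$$
This is finite because $Y$ has finite variance.

If $A$ has integer entries in $[-M,M]$, then $a$ is a nonzero integer and each coordinate of $Y$ has variance at most $M^2R$. So $\log|a|\ge0$ and $h(Y)\le\frac n2\log(2\pi eM^2R)$. Subtracting proves the bound. ∎

### C.3 Stage 3: Proof of Theorem 5 (Leakage below the threshold)

Let $1\le s\le\tau$. Since each $\delta_j\le1$, we can greedily partition the clients into consecutive blocks $J$ with $\tau_J\le s$. The values $\tau_J$ of any two adjacent blocks sum to more than $s$, so there are at most $2\tau/s+1\le3\tau/s$ blocks. For the complement of each block, Lemma 6 gives
$$|S_{xy}|>\tau-s-3.$$

For part 1, take $s=\tau-m-2$. Then $|S_{xy}|\ge m$, so $A_{S_{xy}}$ has rank $m$. Apply Lemma 10 and sum over the blocks.

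For part 2, take $s=(\tau-q)/2\ge w/2\ge\ell+4$. Then $|S_{xy}|>q+s-3\ge q+1+\ell$. Over all blocks there are at most $(K+1)^5$ such sets. By Lemma 8(a), all the matrices $A_{S_{xy}}$ have rank $q+1$ with probability at least $1-\epsilon$. Multiplying the estimate rows by $M$ makes their entries integers in $[-M,M]$ and leaves every $I_i$ unchanged. Apply Lemma 10 and sum over the at most $6\tau/(\tau-q)$ blocks. ∎

## D Limitations

**Aggregation rule.** The results concern sums of the products $B_jC_j$. They do not cover FedIT, which sums the two factors separately. An implementation that broadcasts the stacked factors reveals more than our observer sees.

**Scope of the privacy bound.** Theorem 5 treats one weight matrix in one round, and its quantitative bounds use Gaussian factors. Part 2 covers the corpus owner, whereas the server also sees the underlying subset sums. We do not know whether the factor $\log(4M\sqrt R)$ is needed.

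**Computation.** For FedAttr's random queries, Theorem 2 gives no efficient decoder. Theorem 3 needs a polylogarithmic factor more estimates, and its constants, like those in $w$, are not optimized. Trained adapters may also have larger overlap than Gaussian ones.
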